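\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hi}{\hat\imath}
\newcommand{\hj}{\hat\jmath}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[$\beta$-Hermite ensembles and their freezing limit]
{A dimension-free comparison of $\beta$-Hermite ensembles with their freezing limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For fixed $N$ and $\beta\to\infty$, the ordered eigenvalues $X$ of a $\beta$-Hermite
ensemble fluctuate around the rescaled zeros of the Hermite polynomial $H_N$ like a
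Gaussian vector whose covariance matrix $\Sigma$ has the eigenvalues $1,1/2,\ldots,1/N$.
We show that $\Sigma$ also governs the ensemble at every fixed $\beta>0$, uniformly in $N$
and up to the spectral edges. For $\beta\ge\beta_0>0$ we prove a Poincar\'e inequality with
the matrix $\Sigma+CR/\beta$, the matching bound $\Cov X\ge\Sigma-CR/\beta$, and a coupling
of $X-\E X$ with the Gaussian limit whose error has covariance at most $CR/\beta$.
Here $C$ is independent of $N$ and $\beta$. The explicit matrix $R$ is dominated, up to an
arbitrarily small power, by the diagonal matrix of the squared spacings of the zeros.
As a consequence, the freezing central limit theorem holds in Wasserstein distance with the
rate $C/\sqrt\beta$ in all dimensions.
\end{abstract}

\maketitle

\section{Introduction}

For $N\ge2$ and $\beta>0$, the $\beta$-Hermite ensemble is the random vector $X$ in the
Weyl chamber $C_N^A:=\{x\in\R^N:\ x_1\ge\ldots\ge x_N\}$ with density proportional to
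\begin{equation}\label{density}
\exp(-\|x\|_2^2/2)\prod_{i<j}(x_i-x_j)^\beta .
\end{equation}
For $\beta=1,2,4$ these are the ordered eigenvalues of the GOE, GUE and GSE.
Let $z\in C_N^A$ be the vector of the zeros of the Hermite polynomial $H_N$ for the weight
$\exp(-w^2)$. For a symmetric matrix $A$ we write $A[u]:=\langle u,Au\rangle$.
By the freezing central limit theorem \cite{DE,V1}, $X-\sqrt\beta\,z$ tends in distribution
to $N(0,\Sigma)$ for fixed $N$ and $\beta\to\infty$, where $S:=\Sigma^{-1}$ is given by
\begin{equation}\label{def-S}
S[v]=\|v\|_2^2+\sum_{i<j}\frac{(v_i-v_j)^2}{(z_i-z_j)^2}.
\end{equation}
The limit $N(0,\Sigma)$ is well understood, also for $N\to\infty$; see \cite{AV,AHV,GK}.
Voit \cite{V2} used it to estimate $\|X-\sqrt\beta\,z\|_2$ for finite $\beta$, complementing
a result of Dette and Imhof \cite{DI}. His comparison of densities is informative when
$\beta$ is at least of order $N^3$.

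In random matrix theory, however, $\beta$ is fixed and $N$ is large. One may thus ask how
much of the frozen picture survives in this regime. The quadratic approximation of the energy
serves there as a heuristic (see the introduction of \cite{BMP}), and it has been confirmed
to leading order for finitely many eigenvalues \cite{G,BMP}. In this paper we prove
non-asymptotic estimates which hold in all directions of $\R^N$ at once. Put
\begin{equation}\label{def-D}
\delta_i:=(2N+1-z_i^2)^{-1/2},\qquad D:=\operatorname{diag}(\delta_1^2,\ldots,\delta_N^2).
\end{equation}
The spacing of the zeros near $z_i$ is about $\pi\delta_i$, and $D\le\Sigma$.
We show that for $\beta_0>0$ and $0<\epsilon\le1/4$ there is a constant $C$ such that for all
$N\ge2$, $\beta\ge\beta_0$ and all Lipschitz functions $f$,
\begin{equation}\label{intro-main}
\Var f(X)\le \mathcal S+\frac C\beta\,\mathcal S^{\epsilon}\mathcal D^{1-\epsilon},
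\qquad \mathcal S:=\E\,\Sigma[\nabla f(X)],\quad \mathcal D:=\E\,D[\nabla f(X)].
\end{equation}
For linear $f$ the reverse inequality holds with a minus sign in front of the error term.
The main term has the constant $1$. The error is negligible if $\beta$ is large, and also,
for fixed $\beta$, if $\mathcal D\ll\mathcal S$. The latter happens for instance for a
single eigenvalue in the bulk. In both cases linear functions are almost extremal, and this
forces them to be almost Gaussian. The freezing central limit theorem and the Gaussian
fluctuations of single eigenvalues for $N\to\infty$ are therefore two cases of one estimate.

The proof starts from the observation that $\E X/\sqrt\beta$ solves the electrostatic
equations of the Hermite zeros with coupling constants between $1$ and $1+1/(\beta|i-j|)$.
A deterministic stability analysis of these equations controls all expected distances
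$\E(X_i-X_j)$, and an averaged Brascamp--Lieb inequality then gives \eqref{intro-main}.
The results are stated and compared with the literature in Section \ref{sec-results}.
Sections \ref{sec-sigma}--\ref{sec-proof} contain the proofs.

\section{Estimates for all dimensions}\label{sec-results}

We first fix some notation. Throughout, $\beta_0>0$ and $0<\theta\le1/6$ are fixed, and
$N\ge2$ and $\beta\ge\beta_0$ are arbitrary. Constants $C,c>0$, and those implied by
$\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta_0$ and $\theta$.
We put $\hi:=\min(i,N+1-i)$. The letter $e$ denotes a pair $(i,j)$ with $1\le i<j\le N$, and
we write $|e|:=j-i$ and $v_e:=v_i-v_j$ for $v\in\R^N$. The unit vectors are
$\mathbf 1_1,\ldots,\mathbf 1_N$, and $\mathbf 1$ is their sum.
The following facts are known; see \cite[Section 6.7]{S} and \cite{AV}.

\begin{lemma}\label{known}
We have $z_i=\sum_{j\ne i}(z_i-z_j)^{-1}$ for all $i$, and $\|z\|_2^2=N(N-1)/2$.
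The eigenvalues of $S$ are $1,2,\ldots,N$, with $S\mathbf 1=\mathbf 1$ and $Sz=2z$.
\end{lemma}

For $u\in\R^N$ we always write $v:=\Sigma u$ and $\varphi_e:=v_e/z_e$, so that
\begin{equation}\label{sigma-phi}
\Sigma[u]=S[v]=\|v\|_2^2+\sum_e\varphi_e^2 .
\end{equation}
The error matrix $R$ is obtained by damping the long pairs in this sum:
\begin{equation}\label{def-R}
R[u]:=D[u]+\sum_e\omega_e\varphi_e^2,\qquad
\omega_e:=|e|^\theta\,\frac{\delta_i+\delta_j}{z_e}.
\end{equation}
It does not depend on $\beta$. Our main result is the following.

\begin{theorem}\label{main}
There is a constant $C=C(\beta_0,\theta)$ such that for all $N\ge2$ and $\beta\ge\beta_0$:
\begin{enumerate}
\item For each locally Lipschitz $f:\R^N\to\R$ with polynomially bounded gradient,
\[
\Var f(X)\le\E\Bigl(\Sigma+\frac C\beta R\Bigr)[\nabla f(X)].
\]
\item $\Sigma-\frac C\beta R\le\Cov X\le\Sigma+\frac C\beta R$, and
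$C^{-1}\Sigma\le\Cov X\le C\Sigma$.
\item There is a coupling of $X$ with an $N(0,\Sigma)$-distributed vector $G$ such that
\[
\E\langle u,X-\E X-G\rangle^2\le\frac C\beta R[u]\qquad\text{for all }u\in\R^N .
\]
\item $\|\E X-\sqrt\beta\,z\|_2\le C/\sqrt\beta$.
\end{enumerate}
\end{theorem}

The sizes of $R$ and $\Sigma$ are as follows, where $\ln_+:=\max(\ln,0)$.

\begin{proposition}\label{size}
We have $D\le\Sigma$, and for all $u\in\R^N$ and all $i,j$,
\begin{gather}
R[u]\lesssim\Sigma[u]^{3\theta/2}D[u]^{1-3\theta/2}\le\Sigma[u],\qquad
R_{ii}\lesssim\delta_i^2,\qquad \tr R\lesssim1,\label{size-R}\\
\Sigma_{ij}=\delta_i\delta_j\Bigl(\ln_+\frac{\min(\hi,\hj)}{1+|i-j|}+O(1)\Bigr).\label{entries}
\end{gather}
\end{proposition}

With $\theta=2\epsilon/3$ and H\"older's inequality, this yields \eqref{intro-main}.

The order $1/\beta$ in the first estimate of part (2) is optimal. Indeed, for $N=2$ the
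variable $(X_1-X_2)^2/2$ is $\chi^2_{\beta+1}$-distributed, so that
$\Var(X_1-X_2)=1-1/(4\beta)+O(\beta^{-2})$. Moreover, the error term in part (1) cannot be
omitted for any $N\ge3$. To see this, let $Y_l$ be the coordinate of $X$ along a unit
eigenvector of $S$ with eigenvalue $l$. By homogeneity, $f:=\sum_{l\ge2}Y_l^2$ is
$\chi^2$-distributed. Hence $\Var f=2\E f$, which exceeds
$\E\,\Sigma[\nabla f]=\sum_{l\ge2}4\E Y_l^2/l$.

We give three consequences, all for $N\ge2$ and $\beta\ge\beta_0$. Let $W_2$ be the quadratic
Wasserstein distance for the Euclidean norm, without any normalization by $N$.

\begin{corollary}\label{cor-W}
We have $W_2\bigl(X-\sqrt\beta\,z,N(0,\Sigma)\bigr)\le C/\sqrt\beta$ and
\[
\E\|X-\sqrt\beta\,z\|_2^2=\sum_{l=1}^N\frac1l+O(1/\beta).
\]
For $t\ge0$,
\begin{equation}\label{tail}
P\Bigl(\|X-\sqrt\beta\,z\|_2\ge\sqrt{1+\ln N+C/\beta}+t\Bigr)\le\exp(-t^2/2).
\end{equation}
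\end{corollary}

\begin{proof}
Take traces in Theorem \ref{main}(2),(3), and use part (4) and $\tr R\lesssim1$.
The density \eqref{density} is log-concave relative to $N(0,I)$. Hence $1$-Lipschitz
functions of $X$ satisfy the Gaussian concentration inequality (see \cite{CL}), and
\eqref{tail} follows.
\end{proof}

\begin{corollary}\label{cor-single}
For all $i,j$,
\begin{equation}\label{log-cov}
\Cov\Bigl(\frac{X_i}{\delta_i},\frac{X_j}{\delta_j}\Bigr)
=\frac{\Sigma_{ij}}{\delta_i\delta_j}+O(1/\beta)
=\ln_+\frac{\min(\hi,\hj)}{1+|i-j|}+O(1).
\end{equation}
For all $u\ne0$,
\[
W_2\Bigl(\frac{\langle u,X-\E X\rangle}{\sqrt{\Sigma[u]}},N(0,1)\Bigr)^2
\le\frac C\beta\Bigl(\frac{D[u]}{\Sigma[u]}\Bigr)^{1-3\theta/2},
\]
and for $u=\mathbf 1_i$ the right hand side may be replaced by $C/(\beta\ln(1+\hi))$.
\end{corollary}

\begin{proof}
Theorem \ref{main}(2) gives $|\Cov(X_i,X_j)-\Sigma_{ij}|\le C\sqrt{R_{ii}R_{jj}}/\beta$.
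By part (3), the squared Wasserstein distance is at most $CR[u]/(\beta\Sigma[u])$.
Now apply Proposition \ref{size}.
\end{proof}

\begin{corollary}\label{cor-spec}
The eigenvalues $\lambda_1\ge\ldots\ge\lambda_N$ of $\Cov X$ satisfy $\lambda_l\asymp1/l$ and
\[
|l\lambda_l-1|\le C\min\bigl(1/\beta,\,(l/N)^{1/6}\bigr)\qquad(l=1,\ldots,N).
\]
\end{corollary}

\begin{proof}
As $R\lesssim\Sigma$, only the bound $Ch$ with $h:=(l/N)^{1/6}$ needs a proof, and we may
assume that $h$ is small. For $\theta=1/6$, \eqref{size-R} gives
$R\lesssim h\Sigma+h^{-1/3}D$. Let $m:=\lfloor hl\rfloor$. By Lemma \ref{hermite}(1) below,
the $(m+1)$-th largest eigenvalue of $h^{-1/3}D$ is
$\lesssim h^{-1/3}N^{-1/3}(hl)^{-2/3}=h/l$. Weyl's inequalities now yield
\[
\frac{1-Ch}{l+m}-\frac{Ch}l\le\lambda_l\le\frac{1+Ch}{l-m}+\frac{Ch}l.\qedhere
\]
\end{proof}

Let us compare these results with earlier ones. Chafa\"i and Lehec \cite{CL} showed that
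$\Var f(X)\le\E\|\nabla f(X)\|_2^2$ with the optimal constant; this sees only the largest
eigenvalue of $\Sigma$. The recent solutions of the Kannan--Lov\'asz--Simonovits conjecture
(see e.g.\ \cite{BK}) give a Poincar\'e inequality with a universal multiple of $\Cov X$.
They neither identify $\Cov X$ nor give the leading constant $1$, on which
Theorem \ref{main}(3) rests, and we do not use them. Unlike the estimate in \cite{V2},
\eqref{tail} needs no relation between $N$ and $\beta$. It bounds the Euclidean norm on the
scale $\sqrt{\ln N}$ on which \cite{DI} bounds the maximum norm.

For fixed $\beta$, the central limit theorems of Gustavsson \cite{G} for the GUE and of
Bourgade, Mody and Pain \cite{BMP} for general $\beta$ and general potentials concern finitely
many eigenvalues on the scale $\sqrt{\ln N}$. For variances of counting functions see
\cite{NV,Ni}. For $r$ consecutive normalized gaps at a fixed index in the bulk of the GUE,
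Tao \cite{T} bounded the variance of their sum by $O(\ln^{7/3}(2+r))$ when
$r\le\ln^{O(1)}N$; see also Johnston \cite{J}. From \eqref{log-cov} and Lemma \ref{hermite}(2)
we get $\Var(X_i-X_{i+r})=\delta_i^2(2\ln r+O(1))$ whenever $1\le r\le\hi^{1/2}$ and
$i+r\le N$. A law $\lambda_l\sim1/l$ as in Corollary \ref{cor-spec} was observed numerically
in \cite{FTL}.

We conjecture that Theorem \ref{main} holds with $D$ in place of $R$, which would allow
$\epsilon=0$ in \eqref{intro-main}. Our proof does not reach this endpoint.

\section{The covariance matrix of the limit}\label{sec-sigma}

Let $b:=\sqrt{2N+1}$, and let $\psi$ be a multiple of $\exp(-w^2/2)H_N(w)$ with
$\int\psi^2=1/2$. Then $\psi''+(b^2-w^2)\psi=0$. By Gauss--Hermite quadrature
\cite[Sections 3.4 and 15.3]{S}, the functions
\[
\psi_j(w):=\psi(w)/(w-z_j)\qquad(j=1,\ldots,N)
\]
are orthonormal in $L^2(\R)$. Put $\rho_k:=\psi'(z_k)^2$. The zeros divide $\R$ into the cells
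$I_0:=[z_1,\infty)$, $I_m:=[z_{m+1},z_m]$ for $1\le m<N$, and $I_N:=(-\infty,z_N]$.
We set $\delta_0:=\delta_1$ and $\hat0:=1$. The next lemma collects classical estimates.

\begin{lemma}\label{hermite}
\begin{enumerate}
\item $\delta_i\asymp N^{-1/6}\hi^{-1/3}$ and $\rho_i\asymp1/\delta_i$.
In particular, $\sum_i\delta_i^2\asymp1$ and $b\delta_i^3\asymp1/\hi$.
\item For $1\le m<N$, each of the following numbers is $\exp(O(1/\hat m))$:
\[
\frac{|I_m|}{\pi\delta_m},\qquad\frac{\delta_{m+1}}{\delta_m},\qquad
\frac{\rho_{m+1}}{\rho_m},\qquad\frac2{\pi\rho_m\delta_m^3}\int_{I_m}\psi^2 .
\]
\item For $0\le m\le N$, $\int_{I_m}\psi^2\lesssim\delta_m^2$ and
$\int_{I_m}|b^2-w^2|\psi^2\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem 6.32]{S}, $b-z_1\asymp N^{-1/6}$, that is, $\delta_1^{-3}\asymp b$.
By Sturm's comparison theorem, $\pi^2/|I_m|^2$ lies between the minimum and the maximum of
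$b^2-w^2$ on $I_m$. For $m\le N/2$, the difference
$\delta_{m+1}^{-2}-\delta_m^{-2}=|I_m|(z_m+z_{m+1})$ is thus at most $2\pi b\delta_m$, and it is
at least $\pi b\delta_{m+1}$ if $z_{m+1}\ge b/2$. By induction,
$\delta_m^{-3}\asymp mb$ for $m\le(N+1)/2$, the lower bound being trivial if $z_m<b/2$.
By symmetry this gives the first claim in (1).

It follows that $|I_m|\asymp\delta_m$ and $b^2-w^2=\delta_m^{-2}\exp(O(1/\hat m))$ on $I_m$.
Hence $y(t):=-\psi(z_m-\delta_mt)/(\delta_m\psi'(z_m))$ solves
$y''+\exp(O(1/\hat m))y=0$ with $y(0)=0$, $y'(0)=1$ on an interval of length $\asymp1$.
By Gronwall's lemma, $y^2+y'^2\asymp1$ and $y=\sin t+O(1/\hat m)$ in $C^1$ there.
This proves (2).

Next, $(\psi'^2+(b^2-w^2)\psi^2)'=-2w\psi^2$. Therefore $\rho_1=2\int_{I_0}w\psi^2$, so that
$\int_{I_0}\psi^2\lesssim\rho_1\delta_1^3$. Likewise $\rho_{m+1}-\rho_m=2\int_{I_m}w\psi^2$.
With (2) and $\delta_m^4\lesssim\hat m^{-2}$ we obtain
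\[
\frac{\rho_{m+1}}{\rho_m}=1+\pi z_m\delta_m^3+O(\hat m^{-2}),\qquad
\frac{\delta_m^2}{\delta_{m+1}^2}=1+2\pi z_m\delta_m^3+O(\hat m^{-2}).
\]
Thus $\rho_m\delta_m\asymp\rho_1\delta_1$ for all $m$, and
$1/2=\int\psi^2\asymp\rho_1\delta_1\sum_m\delta_m^2$ completes the proof of (1).
Part (3) is now clear except for the second bound on $I_0$ and $I_N$. There we use
$\int_{I_0}(b^2-w^2)\psi^2=\int_{I_0}\psi'^2\ge0$, which gives
$\int_{I_0}|b^2-w^2|\psi^2\le2\delta_1^{-2}\int_{I_0}\psi^2$.
\end{proof}

Summing the lengths of the cells, we find for $e=(i,j)$ and $i\le k\le j$ that
\begin{equation}\label{distance}
\frac{\delta_k}{z_e}\asymp\frac1{|e|}\Bigl(1+\frac{|e|}{\hat k}\Bigr)^{1/3},
\qquad\text{and hence}\qquad |e|^{\theta-1}\lesssim\omega_e\lesssim|e|^{\theta-2/3}.
\end{equation}
Together with Lemma \ref{hermite}(3) this implies
\begin{equation}\label{cell}
\|\psi_j\|_{L^2(I_m)}\lesssim\frac1d\Bigl(1+\frac d{\hat m}\Bigr)^{1/3}
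\qquad\text{with}\quad d:=1+|j-m|;
\end{equation}
if $z_j$ is an endpoint of $I_m$, this follows from $\|\psi_j\|_{L^2(\R)}=1$.

We next invert $S$. Related integrals for the limit at the edge appear in \cite{AHV,GK}.
For $u\in\R^N$ put
\[
F_u(w):=\sum_j\frac{u_j}{w-z_j},\qquad \alpha_m:=2\int_{I_m}\psi^2F_u,\qquad
A_k:=\sum_{0\le m<k}\alpha_m .
\]

\begin{lemma}\label{inverse}
We have $S_{kk}=1/(3\delta_k^2)$. Moreover, $A_0=A_{N+1}=0$, and $v=\Sigma u$ is given by
$v_k=A_k/\rho_k$.
\end{lemma}

\begin{proof}
By Lemma \ref{known}, $\psi'/\psi=\sum_j(w-z_j)^{-1}-w$ has the expansion
\[
(w-z_k)^{-1}-S_{kk}(w-z_k)+O((w-z_k)^2)
\]
at $z_k$. Comparison with the differential equation gives $3S_{kk}=b^2-z_k^2$.
The expansion also shows that the rational function $F_v''+2(\psi'/\psi)F_v'$ has at most a
simple pole at $z_k$, with residue
$2S_{kk}v_k-2\sum_{j\ne k}v_j(z_k-z_j)^{-2}=2u_k$. It vanishes at infinity and thus equals
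$2F_u$. Hence $(\psi^2F_v')'=2\psi^2F_u$. Since $\psi^2F_v'$ vanishes at $\pm\infty$ and has
the value $-\rho_kv_k$ at $z_k$, the claims follow by integration.
\end{proof}

Let $\varphi_k:=\varphi_{(k,k+1)}$, and let $\|\varphi\|_s$ be the $\ell^s$-norm of
$(\varphi_1,\ldots,\varphi_{N-1})$.

\begin{lemma}\label{gradient}
For all $u\in\R^N$, $\|\varphi\|_2^2\lesssim D[u]$ and $\|\varphi\|_1\lesssim\|u\|_2$.
For $u=\mathbf 1_j$, $\|\varphi\|_{10/9}\lesssim\delta_j$.
\end{lemma}

\begin{proof}
By Lemmas \ref{hermite} and \ref{inverse},
\begin{equation}\label{phi-alpha}
|\varphi_k|\lesssim|\alpha_k|+|A_k|/\hat k .
\end{equation}
As also $A_k=-\sum_{m\ge k}\alpha_m$, Hardy's inequality, applied from both ends, gives
$\|\varphi\|_s\lesssim\|\alpha\|_s$ for $s=2$ and $s=10/9$.

For the first claim write $u=t\mathbf 1+t'z+u'$ with summands which are orthogonal for the
form $D$. The first two summands contribute $t'^2(N-1)/4\lesssim D[t'z]$ by Lemma \ref{known}.
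We may thus assume that $h:=Du$ is orthogonal to $\mathbf 1$ and $z$. Then
$(b^2-w^2)F_h=F_u$, and the orthonormality of the $\psi_j$ gives
\[
\int(b^2-w^2)\psi^2F_h^2=\langle u,h\rangle=D[u].
\]
For $|w|\ge b$ we have $|w-z_j|\ge1/(2b\delta_j^2)$, so that
$F_h(w)^2\le D[u]\sum_j4b^2\delta_j^6\lesssim D[u]$. By Lemma \ref{hermite}(3) we conclude that
$\int|b^2-w^2|\psi^2F_h^2\lesssim D[u]$. The same lemma and the Cauchy--Schwarz inequality give
$\alpha_m^2\lesssim\int_{I_m}|b^2-w^2|\psi^2F_h^2$. Hence $\|\alpha\|_2^2\lesssim D[u]$.

For the second claim, $\|\psi F_u\|_{L^2}=\|u\|_2$ implies
\[
\sum_{m<k}|\alpha_m|\lesssim\Bigl(\sum_{m<k}\delta_m^2\Bigr)^{1/2}\|u\|_2
\lesssim(k/N)^{1/6}\|u\|_2 ,
\]
and similarly from the other end. So $\|\alpha\|_1\lesssim\|u\|_2$ and
$|A_k|\lesssim(\hat k/N)^{1/6}\|u\|_2$, and we sum \eqref{phi-alpha}.

Finally, let $u=\mathbf 1_j$ and $d=1+|j-m|$. Since
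$\delta_m\lesssim\delta_j(1+d/\hat m)^{1/3}$, \eqref{cell} yields
\begin{equation}\label{alpha-unit}
|\alpha_m|\lesssim\frac{\delta_j}d\Bigl(1+\frac d{\hat m}\Bigr)^{2/3}
\le\delta_j\Bigl(\frac1d+\frac1{\hat m}\Bigr),
\end{equation}
and thus $\|\alpha\|_{10/9}\lesssim\delta_j$.
\end{proof}

Each $\varphi_e$ is an average: $\varphi_e=\sum_{i\le k<j}\pi_{ek}\varphi_k$ with
$\pi_{ek}:=|I_k|/z_e$. For $|e|=r$, \eqref{distance} gives $\pi_{ek}\lesssim r^{-2/3}$ and
$\sum_k\pi_{ek}^2\lesssim1/r$. At most $\min(r,\hat k)$ pairs of length $r$ satisfy
$i\le k<j$, so the sum of $\pi_{ek}$ over these pairs is $O(1)$. The inequalities of Jensen
and Cauchy--Schwarz now give, for $1\le s\le2$,
\begin{equation}\label{average}
\sum_{|e|=r}|\varphi_e|^s\lesssim\|\varphi\|_s^s,\qquad
|\varphi_e|^s\lesssim|e|^{-2/3}\|\varphi\|_s^s,\qquad
\varphi_e^2\lesssim\frac1{|e|}\sum_{i\le k<j}\varphi_k^2 .
\end{equation}

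\begin{proof}[Proof of Proposition \ref{size}]
By \eqref{def-S} and Lemma \ref{inverse}, $S\le2\operatorname{diag}(S_{kk})\le D^{-1}$.
Hence $D\le\Sigma$.

Let $L\ge1$. By \eqref{distance}, the sum of $\omega_e$ over the pairs with $L\le|e|<2L$ and
$i\le k<j$ is
\[
\lesssim L^\theta\Bigl(L+L^{1/3}\sum_{|i-k|\le2L}\hi^{-1/3}\Bigr)\lesssim L^{1+\theta}.
\]
The last bound in \eqref{average} and Lemma \ref{gradient} thus give
$\sum_{L\le|e|<2L}\omega_e\varphi_e^2\lesssim L^\theta D[u]$. We sum this over the dyadic scales
below $L$, and use \eqref{distance} and \eqref{sigma-phi} for the longer pairs. We obtain
$R[u]\lesssim L^\theta D[u]+L^{\theta-2/3}\Sigma[u]$. The choice $L=(\Sigma[u]/D[u])^{3/2}$
proves the first bound in \eqref{size-R}.

For $u=\mathbf 1_j$, the first two bounds in \eqref{average} with $s=10/9$ give
$\sum_{|e|=r}\varphi_e^2\lesssim r^{-8/15}\delta_j^2$. As $\omega_e\lesssim|e|^{-1/2}$, we get
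$R_{jj}\lesssim\delta_j^2$ and $\tr R\lesssim1$.

For \eqref{entries} we may assume by symmetry that $i\le j\le N+1-i$, so that
$\min(\hi,\hj)=i$. We have $\Sigma_{ij}=\sum_{m<i}\alpha_m/\rho_i$ for $u=\mathbf 1_j$.
By \eqref{alpha-unit}, the term $m=i-1$ and the terms with $j-m\ge i/4$ contribute
$O(\delta_i\delta_j)$ in total. In the other terms, $d:=j-m$ runs through $j-i+2\le d<i/4$.
For them, Lemma \ref{hermite}(2) gives $w-z_j=\pi\delta_id\exp(O(1/d+d/i))$ on $I_m$, and then
\[
\frac{\alpha_m}{\rho_i}=\frac{\delta_i\delta_j}d\Bigl(1+O\Bigl(\frac1d+\frac di\Bigr)\Bigr).
\]
Summation over $d$ proves \eqref{entries}.
\end{proof}

From now on let $p:=2/(1+\theta)\in[12/7,2)$. The sequence $1/(1+|k|)$ belongs to
$\ell^{1/(1-\theta)}(\mathbb Z)$. Hence Young's convolution inequality gives
\begin{equation}\label{young}
\sum_{k,l}\frac{|\zeta_k||\zeta_l|}{1+|k-l|}\lesssim\|\zeta\|_p^2
\qquad(\zeta\in\mathbb C^N).
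\end{equation}
We also need the linear response of the zeros to a change of the coupling constants.

\begin{lemma}\label{response}
Let $u_i=\sum_{j\ne i}\tau_{ij}/(z_i-z_j)$ with $\tau_{ij}=\tau_{ji}$ and
$|\tau_{ij}|\le1/|i-j|$. Then $|\varphi_e|\lesssim\omega_e$ for all $e$.
\end{lemma}

\begin{proof}
We have $\psi^2F_u=\sum_{i<j}\tau_{ij}\psi_i\psi_j$. Let $0\le k<l\le N+1$, $n:=l-k$,
$I:=I_k\cup\ldots\cup I_{l-1}$ and $J:=\{k,\ldots,l\}$. Then
\[
A_l-A_k=2\sum_{i<j}\tau_{ij}\int_I\psi_i\psi_j,\qquad
\int_I\psi_i\psi_j=-\int_{\R\setminus I}\psi_i\psi_j .
\]
Let $\zeta_i$ be the $L^2$-norm of $\psi_i$ on $I$ if $i\notin J$, and on $\R\setminus I$ if
$i\in J$. With $d_i:=1+\min(|i-k|,|i-l|)$, summing the squares in \eqref{cell} gives
\[
\zeta_i^2\lesssim d_i^{-1}\min\bigl(1,(n/d_i)^{1/3}\bigr).
\]
As $3/2<p<2$, it follows that $\|\zeta\|_p^2\lesssim n^{2/p-1}=n^\theta$.
If $i,j$ are both in $J$ or both outside $J$, then $|\int_I\psi_i\psi_j|\le\zeta_i\zeta_j$.
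By \eqref{young} these pairs contribute $O(n^\theta)$. For $i\in J$, orthonormality gives
\[
\Bigl|\sum_{j\notin J}\tau_{ij}\int_{\R\setminus I}\psi_i\psi_j\Bigr|
\le\zeta_i\Bigl(\sum_{j\notin J}\tau_{ij}^2\Bigr)^{1/2}\lesssim\frac1{d_i},
\]
so the mixed pairs contribute $O(\ln(1+n))$. Thus $|A_l-A_k|\lesssim(l-k)^\theta$, and in
particular $|A_k|\lesssim\hat k^\theta$.

Let $|e|=r$. If $r\le\min(\hi,\hj)$, Lemmas \ref{hermite} and \ref{inverse} give
$|v_e|\lesssim\delta_i(r^\theta+r\hi^{\theta-1})\lesssim\delta_ir^\theta$. Otherwise
$\hi,\hj\le2r$, and $|v_e|\le|v_i|+|v_j|\lesssim(\delta_i+\delta_j)r^\theta$.
\end{proof}

\section{The expected eigenvalues}\label{sec-mean}

Put $x:=X/\sqrt\beta$ and $\mu:=\E x$. The density of $x$ is proportional to
$\exp(-\beta W)$ with
\[
W(x):=\|x\|_2^2/2-\sum_e\ln x_e .
\]
Johnston \cite{J} used log-concavity to compare a single gap with an exponential
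distribution. We keep part of the repulsion and compare $x_e$ with a Gamma distribution.

\begin{lemma}\label{gamma}
Let $n:=\beta|e|$. Then
\[
\frac{\E x_e^2}{\mu_e^2}\le\frac{n+2}{n+1},\qquad
1\le q_e:=\mu_e\,\E\frac1{x_e}\le1+\frac1n,\qquad
\mu_e^2\,\E\frac1{x_e^2}\le\frac{(n+1)^2}{n(n-1)},
\]
the last bound for $n>1$. With $q_{ij}=q_{ji}:=q_{(i,j)}$,
\begin{equation}\label{equilibrium}
\mu_i=\sum_{j\ne i}\frac{q_{ij}}{\mu_i-\mu_j}\qquad(i=1,\ldots,N).
\end{equation}
\end{lemma}

\begin{proof}
For $i<k<j$, the function $(x_i-x_k)(x_k-x_j)/x_e$ is half of a harmonic mean and hence
concave on the chamber. So $\exp(-\beta W)/x_e^n$ is log-concave. By Pr\'ekopa's theorem,
the density of $x_e$ is $t^n$ times a log-concave function. Consider the Gamma density with
shape $n+1$ and mean $\mu_e$. The quotient of the two densities is log-concave, so their
difference has the sign pattern $-,+,-$ unless it vanishes. As masses and means agree, the
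expectation of a convex function of $x_e$ is at most the corresponding Gamma integral.
This gives the three upper bounds, and $q_e\ge1$ is Jensen's inequality.
The density of $x$ vanishes on the walls of the chamber and $\nabla W(x)$ is integrable.
Hence $\E\nabla W(x)=0$, which is \eqref{equilibrium}.
\end{proof}

The proof of the next result uses only \eqref{equilibrium} and the bounds for $q_e$.
It is a deterministic counterpart of the loop equation method for local laws; cf.\ \cite{BMP}.

\begin{proposition}\label{apriori}
For all $e$, $|\mu_e-z_e|\lesssim\omega_ez_e$ and $\mu_e\gtrsim z_e$.
\end{proposition}

\begin{proof}
Let $a:=\sqrt{2N}$, and let $\sigma$ be the measure of mass $N$ with density
$\pi^{-1}\sqrt{a^2-t^2}$ on $[-a,a]$. For $w=E+\mathrm i\eta$ with $\eta>0$ put
$\zeta_k:=1/(\mu_k-w)$, $s(w):=\sum_k\zeta_k$, and
\[
g(w):=w+s(w),\qquad g_0(w):=w+\int\frac{d\sigma(t)}{t-w}=\sqrt{w^2-a^2},\qquad
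n(w):=\eta|g_0(w)| .
\]
Both $g$ and $g_0$ have positive imaginary part, and $|g_0|$ increases with $\eta$.
Multiplying \eqref{equilibrium} by $\zeta_i$ and summing, we get
$N+ws=-\sum_{k<l}q_{kl}\zeta_k\zeta_l$, that is,
\[
g^2=g_0^2+\mathcal E,\qquad
\mathcal E:=\sum_k\zeta_k^2-2\sum_{k<l}(q_{kl}-1)\zeta_k\zeta_l .
\]
By Lemma \ref{gamma} and \eqref{young},
\begin{equation}\label{error}
|\mathcal E(w)|\lesssim\|\zeta\|_p^2
\lesssim\Bigl(\int_\eta^\infty t^{-p}\im s(E+\mathrm it)\,dt\Bigr)^{1+\theta}.
\end{equation}
For the second bound, integrate the $k$-th summand of $\im s$ over
$|\mu_k-w|\le t\le2|\mu_k-w|$.

\smallskip\noindent
{\it Step 1: the Stieltjes transform.}
Let $M$ be the supremum of $\im s/|g_0|$ over $\{n\ge1\}$. It is finite since
$\im s\le N/\eta$. If $n(w)\ge1$ and $t\ge\eta$, then
\[
\im s(E+\mathrm it)\lesssim(M+1)|g_0(w)|(t/\eta)^{1/2}.
\]
For $t\le a$ this follows from $|g_0|^2=|w-a||w+a|$. For $t>a$ it follows from
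$\im s\le a/2$ and $|g_0(w)|^2\ge a\eta$. As $p>3/2$, the integral in \eqref{error} is
$\lesssim(M+1)n\eta^{-p}$. So $|\mathcal E|\lesssim(M+1)^{1+\theta}|g_0|^2n^{\theta-1}$.
Since $\im s\le|g|$, we get $M^2\lesssim(M+1)^{1+\theta}$ and hence $M\lesssim1$.
For $|E|\le a$ we have $\re g_0^2\le0$, and so $|g+g_0|\ge\im g_0\ge|g_0|/\sqrt2$.
Altogether, for $n(w)\ge1$,
\begin{equation}\label{local}
\eta^2|\mathcal E|\lesssim n^{1+\theta},\qquad |g|\lesssim|g_0|,\qquad\text{and}\quad
\eta|g-g_0|\lesssim n^\theta\ \text{ if }|E|\le a .
\end{equation}

\smallskip\noindent
{\it Step 2: the extreme points.}
Suppose that $E:=\mu_1=a+\kappa$ with $\kappa>0$. Put $U:=\sqrt{E^2-a^2}$ and $m:=\kappa U$,
and assume that $m$ is large. Let $\eta=h\kappa$ with $C/m\le h\le1/2$ for a large $C$.
Then $|g_0|\asymp U$ and $n\asymp mh$. By \eqref{local},
$(\re g)^2\ge U^2-\eta^2-|\mathcal E|\ge U^2/2$. From
$2\re g\,\im g=2E\eta+\im\mathcal E$ and $E\kappa\le U^2$ we obtain
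\begin{equation}\label{outside}
\eta\im s(w)\lesssim mh^2+\frac{\eta^2|\mathcal E|}{mh}\lesssim mh^2+(mh)^\theta .
\end{equation}
Now take $h:=m^{-3/4}$. In \eqref{error} we use \eqref{outside} for $t\le\kappa/2$ and Step 1
for $t\ge\kappa/2$. As $mh^p\le1$, this gives
$\eta^2|\mathcal E|\lesssim(mh^p+(mh)^\theta)^{1+\theta}\lesssim(mh)^{1/2}$.
The first inequality in \eqref{outside} then yields $\eta\im s(w)\lesssim m^{-1/8}$.
But $\eta\im s(w)\ge1$ because $E=\mu_1$. Thus $m\lesssim1$, that is,
$\kappa\lesssim N^{-1/6}$. The same argument applies to $\mu_N$.
By \eqref{local} at $w=\pm a+\mathrm iCN^{-1/6}$, only $O(1)$ points $\mu_k$ lie outside
$[-a,a]$.

\smallskip\noindent
{\it Step 3: counting.}
Let $\#I$ be the number of points $\mu_k$ in an interval $I$. We claim that
\begin{equation}\label{count}
|\#I-\sigma(I)|\lesssim(1+\sigma(I))^\theta .
\end{equation}
By Step 2 we may assume $I\subset[-a,a]$. By monotonicity we may also assume that $\sigma(I)$
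exceeds a large constant and that no $\mu_k$ is an endpoint of $I$. Then
$\pi(\#I-\sigma(I))=\im\int(g-g_0)\,dw$, where the path consists of the two vertical sides and
the top of the square over $I$. On the top, $n\asymp\sigma(I)$. On the vertical sides,
$n\lesssim\sigma(I)\eta/|I|$. By \eqref{local}, the part of the path with $n\ge1$ contributes
$O(\sigma(I)^\theta)$. There remain two vertical segments from a point $E$ to
$w_*=E+\mathrm i\eta_*$ with $n(w_*)=1$. For real $d\ne0$,
\[
\Bigl|\int_0^{\eta_*}\frac{d}{d^2+t^2}\,dt-\frac{\eta_*d}{d^2+\eta_*^2}\Bigr|
\lesssim\frac{\eta_*^2}{d^2+\eta_*^2}.
\]
Hence such a segment contributes $\lesssim\eta_*(|g-g_0|+\im g+\im g_0)(w_*)\lesssim1$.
This proves \eqref{count}.

Put $t_k:=\sigma([\mu_k,\infty))$. By \eqref{count}, $t_k=k+O(\hat k^\theta)$, and
$t_j-t_i=r+O(r^\theta)$ for $r=j-i>0$. Define $\gamma:[0,N]\to[-a,a]$ by
$\sigma([\gamma(t),a])=t$. Then
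\[
-\gamma'(t)\asymp N^{-1/6}\min(t,N-t)^{-1/3},\qquad
|\gamma''(t)|\lesssim|\gamma'(t)|/\min(t,N-t).
\]
Together with Step 2 this gives $|\mu_k-\gamma(k)|\lesssim\delta_k\hat k^\theta$. Thus
\begin{equation}\label{quantile}
\mu_e=\gamma(i)-\gamma(j)+O((\delta_i+\delta_j)r^\theta)
\end{equation}
if $\min(\hi,\hj)\le Cr$. Otherwise, for large $C$, \eqref{quantile} follows from
\[
\mu_e=\gamma(t_i)-\gamma(t_i+r)+O(\delta_ir^\theta)
=\gamma(i)-\gamma(j)+O(\delta_ir\hi^{\theta-1}+\delta_ir^\theta).
\]
The vector $z$ solves \eqref{equilibrium} with $q_{ij}=1$, so \eqref{quantile} also holds for
$z_e$. This proves the first claim.

\smallskip\noindent
{\it Step 4: the lower bound.}
It suffices to show $\mu_k-\mu_{k+1}\gtrsim\delta:=\delta_k$. Let $w:=\mu_k+\mathrm iC\delta$
with a large $C$. By Step 3, $1\le n(w)\lesssim1$. So \eqref{local} gives
$|g(w)|\lesssim1/\delta$ and $\sum_l|\zeta_l|^2\lesssim\delta^{-2}$. In particular, only $O(1)$
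points lie within distance $\delta$ of $\mu_k$. Hence there is a set $K\ni k$ of $O(1)$
consecutive indices whose points lie within distance $\delta$ of $\mu_k$ and at distance
$\gtrsim\delta$ from all other points. If $k+1\notin K$, we are done.

For $i\in K$ and $l\notin K$,
\[
\Bigl|\frac{q_{il}}{\mu_l-\mu_i}-\zeta_l\Bigr|\lesssim\delta|\zeta_l|^2+\frac{|\zeta_l|}{|i-l|},
\]
and the sum of these terms over $l$ is $O(1/\delta)$. By \eqref{equilibrium},
\[
\sum_{l\in K,\,l\ne i}\frac{q_{il}}{\mu_i-\mu_l}
=\mu_i+\sum_{l\notin K}\frac{q_{il}}{\mu_l-\mu_i}=g(w)+O(1/\delta)=O(1/\delta).
\]
We sum over $i\in K$ with $i\le k$. On the left, the terms with $l\le k$ cancel and the others
are positive. Thus $1/(\mu_k-\mu_{k+1})\lesssim1/\delta$.
\end{proof}

We now gain the factor $1/\beta$.

\begin{proposition}\label{moments}
For all $e$,
\[
\Bigl|\frac{\mu_e}{z_e}-1\Bigr|\lesssim\frac{\omega_e}\beta,\qquad
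\E\frac{x_e^2}{z_e^2}\le1+\frac{C\omega_e}\beta,\qquad\text{and}\quad
\E\frac{z_e^2}{x_e^2}\le1+\frac{C\omega_e}\beta\ \text{ if }\beta|e|\ge2 .
\]
\end{proposition}

\begin{proof}
Put $t_e:=\mu_e/z_e-1$. Subtracting the equations for $z$ from \eqref{equilibrium}, we get
\begin{equation}\label{linearized}
(S(\mu-z))_i=\sum_{j\ne i}\frac{\tau_{ij}}{z_i-z_j},\qquad
\tau_{ij}=\tau_{ji}=\tau_e:=\frac{q_e-1+t_e^2}{1+t_e}.
\end{equation}
Let $T:=\max_e|t_e|/\omega_e$. By Proposition \ref{apriori}, $T\lesssim1$ and $1+t_e\gtrsim1$.
As $\omega_e^2\lesssim1/|e|$, we have $0\le\tau_e\lesssim(\beta^{-1}+T^2)/|e|$.
Lemma \ref{response} now gives $T\le C_1(\beta^{-1}+T^2)$ with a constant $C_1$.

For $\beta>4C_1^2$, the inequality $T\le1/(2C_1)$ therefore implies
$T\le2C_1/\beta<1/(2C_1)$. For fixed $N$, $T$ is continuous in $\beta$, and it tends to $0$ for
$\beta\to\infty$ by Laplace's method. Hence $T\le2C_1/\beta$ whenever $\beta>4C_1^2$.
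For the remaining $\beta$ we use $T\lesssim1$. This proves the first claim. The others follow
from Lemma \ref{gamma}, $1+t_e\gtrsim1$ and $1/|e|\lesssim\omega_e\lesssim1$.
\end{proof}

\section{Proof of the main theorem}\label{sec-proof}

We begin with a Brascamp--Lieb inequality in which the inverse Hessian is averaged. It is a
matrix form of the harmonic mean bound of Veysseire \cite{Ve}, and the argument is the one
behind Klartag's improved Lichnerowicz inequality \cite{K}.

\begin{lemma}\label{BL}
Let $\exp(-V)$ be a probability density on $\R^N$ with $V$ smooth and $\nabla^2V$ uniformly
positive definite. Let $\Gamma:=\E(\nabla^2V)^{-1}$. Then $\Var f\le\E\,\Gamma[\nabla f]$ for all
locally Lipschitz $f$ in $L^2$, where all expectations refer to $\exp(-V)$.
\end{lemma}

\begin{proof}
After a linear change of variables, $\Gamma=I$ and $\nabla^2V\ge\kappa I$ for some $\kappa>0$.
Let $\lambda>0$ be the spectral gap of $L:=\Delta-\nabla V\cdot\nabla$. It is also the best
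constant in $\E(Lf)^2\ge\lambda\E\|\nabla f\|_2^2$ for $f\in C_c^\infty$; see
\cite[Section 4.8]{BGL}. Suppose that $\lambda<1$, and put $m:=\E\nabla f$.
The Poincar\'e inequality for the partial derivatives of $f$ gives
$\E\|\nabla^2f\|_{HS}^2\ge\lambda(\E\|\nabla f\|_2^2-\|m\|_2^2)$. Moreover,
\[
\E\,\nabla^2V[\nabla f]\ge2\E\langle m,\nabla f\rangle-\E(\nabla^2V)^{-1}[m]=\|m\|_2^2 ,
\]
and thus $\E\,\nabla^2V[\nabla f]\ge\lambda\|m\|_2^2+(1-\lambda)\kappa\E\|\nabla f\|_2^2$.
By Bochner's formula,
\[
\E(Lf)^2=\E\|\nabla^2f\|_{HS}^2+\E\,\nabla^2V[\nabla f]
\ge(\lambda+(1-\lambda)\kappa)\E\|\nabla f\|_2^2 .
\]
This contradicts the optimality of $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
We first remove the singularities. Let $\chi$ be smooth and convex with $\chi(t)=1/2$ for
$t\le0$ and $\chi(t)=t$ for $t\ge1$. For $h>0$ define $\ell_h$ on $\R$ by
$\ell_h''(t)=(h\chi(t/h))^{-2}$ and $\ell_h(t)=-\ln t$ for $t\ge h$.
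Then $\ell_h''(t)\ge(|t|+h)^{-2}$. For $h\downarrow0$, $\ell_h(t)$ increases to $-\ln t$ if
$t>0$, and to $\infty$ otherwise. Put $W_h(x):=\|x\|_2^2/2+\sum_e\ell_h(x_e)$.

For $u,y\in\R^N$ we have
$\langle u,y\rangle=\langle Sv,y\rangle=\langle v,y\rangle+\sum_e\varphi_ey_e/z_e$.
Since $\nabla^2W_h(x)[y]=\|y\|_2^2+\sum_e\ell_h''(x_e)y_e^2$, the Cauchy--Schwarz inequality gives
\[
(\nabla^2W_h(x))^{-1}[u]\le\|v\|_2^2+\sum_e\varphi_e^2\,\frac{(|x_e|+h)^2}{z_e^2}.
\]
We apply Lemma \ref{BL} to the potential $\beta W_h(\cdot/\sqrt\beta)$, whose Hessian at
$\sqrt\beta\,x$ is $\nabla^2W_h(x)$, and let $h\downarrow0$. By dominated convergence,
$\Var f(X)\le\E\,\Gamma[\nabla f(X)]$ with
$\Gamma[u]:=\|v\|_2^2+\sum_e\varphi_e^2\,\E x_e^2/z_e^2$.
Finally, $\Gamma\le\Sigma+CR/\beta$ by Proposition \ref{moments} and \eqref{sigma-phi}.
\end{proof}

The lower bounds rest on the following inequality of Cram\'er--Rao type.

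\begin{lemma}\label{CR}
Let $\xi:C_N^A\to\R^N$ be Lipschitz, and assume that all quotients $\xi_e(x)/x_e$ are bounded.
Then, with $\xi=\xi(x)$ and its Jacobian matrix $\nabla\xi$,
\[
\Var\langle u,X\rangle\ge\E\Bigl(2\langle u,\xi\rangle-\|\xi\|_2^2
-\sum_e\frac{\xi_e^2}{x_e^2}-\frac1\beta\|\nabla\xi\|_{HS}^2\Bigr).
\]
\end{lemma}

\begin{proof}
For small $|t|$, the map $X\mapsto X+t\xi(X/\sqrt\beta)$ is injective and maps the chamber into
itself. Let $V:=\beta W(\cdot/\sqrt\beta)$. A change of variables and Jensen's inequality give
\begin{multline*}
\ln\E\exp(t\langle u,X-\E X\rangle)\\
\ge\E\Bigl(t^2\langle u,\xi\rangle-V(X+t\xi)+V(X)+\ln\det(I+t\nabla\xi/\sqrt\beta)\Bigr).
\end{multline*}
We add the inequalities for $t$ and $-t$, divide by $t^2$, let $t\to0$, and use
$\tr((\nabla\xi)^2)\le\|\nabla\xi\|_{HS}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
The upper bounds follow from part (1) and $R\lesssim\Sigma$.

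We next prove $\Cov X\ge\Sigma-CR/\beta$. Let $m:=\lceil2/\beta\rceil$. If $N\le m$, then
$\beta<2$ and $\Sigma\le I\le(2m+1)D$, and the claim is trivial. Otherwise we choose nodes
$1=k_0<\ldots<k_M=N$ with $m\le k_{l+1}-k_l<2m$, and call the pairs $(k_l,k_{l+1})$ blocks.
For a block $e=(i,j)$ and $i\le k\le j$ put
\[
\xi_k(x):=v_j+v_e\,(x_k-x_j)/x_e .
\]
Thus $\xi$ interpolates $v$ linearly between the nodes, with the slopes $v_e/x_e$.
If we keep $\xi_N=v_N$ and replace these slopes by $v_e/\max(x_e,h)$, we obtain a field to
which Lemma \ref{CR} applies. As $\E x_e^{-2}<\infty$ for all blocks, dominated convergence for
$h\to0$ shows that the conclusion of the lemma holds for $\xi$. With $Q_e:=z_e^2/x_e^2$ and
$2\langle u,\xi\rangle-S[\xi]=\Sigma[u]-S[\xi-v]$, it reads
\begin{equation}\label{lower}
\Var\langle u,X\rangle\ge\Sigma[u]-\E\Bigl(S[\xi-v]+\frac1\beta\|\nabla\xi\|_{HS}^2
+\sum_e\frac{\xi_e^2}{z_e^2}(Q_e-1)\Bigr).
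\end{equation}
For $\beta\ge2$ we have $\xi=v$, and Proposition \ref{moments} gives the claim.

Let $\beta_0\le\beta<2$, and put $\Phi_k^2:=\sum_{|l-k|\le4m}\varphi_l^2$. By Lemma
\ref{gradient}, $\sum_k\Phi_k^2\lesssim D[u]$. We have $|\xi_k-v_k|\lesssim\delta_k\Phi_k$, so
that $S[\xi-v]\lesssim D[u]$ because $S\le D^{-1}$. By Proposition \ref{moments}, the slope of
a block $e$ has second moment $\lesssim\varphi_e^2$. Hence $\E\|\nabla\xi\|_{HS}^2$ and
$\sum_{|e|<m}\E\,\xi_e^2/x_e^2$ are also $\lesssim D[u]$. For $|e|\ge m$, the same proposition
gives $\E(Q_e-1)\le C\omega_e$ and
\[
\E|Q_e-1|\le(\E Q_e)^{1/2}\bigl(\E(Q_e+Q_e^{-1}-2)\bigr)^{1/2}\lesssim\omega_e^{1/2}.
\]
With $B_e:=(\delta_i\Phi_i+\delta_j\Phi_j)/z_e$ we have $\xi_e/z_e=\varphi_e+O(B_e)$, and thus
\[
\E\,\frac{\xi_e^2}{z_e^2}(Q_e-1)
\le C\bigl(\omega_e\varphi_e^2+\omega_e^{1/2}|\varphi_e|B_e+B_e^2\bigr)
\lesssim\omega_e\varphi_e^2+B_e^2 .
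\]
Since $\sum_eB_e^2\le2\sum_iS_{ii}\delta_i^2\Phi_i^2\lesssim D[u]$, the expectation in
\eqref{lower} is at most $CR[u]$, as claimed.

It remains to show $\Cov X\gtrsim\Sigma$. Let $\vartheta_k$ be the minimum of $\delta_k$ and the
distances from $x_k$ to its neighbours. By Lemma \ref{gamma} and Proposition \ref{apriori},
$\E\vartheta_k\ge1/\E\vartheta_k^{-1}\gtrsim\delta_k$. Furthermore,
\[
\sum_{j\ne i}\E\frac{\vartheta_i^2}{(x_i-x_j)^2}\le2m+C\delta_i^2S_{ii}\lesssim1 .
\]
Lemma \ref{CR} with $\xi_k:=t\delta_ku_k\vartheta_k$ and $t>0$ therefore gives
$\Var\langle u,X\rangle\ge(ct-Ct^2)D[u]$. So $\Cov X\gtrsim D$. By the bound proved above and
\eqref{size-R}, $\Sigma\le\Cov X+CR\le\Cov X+\Sigma/2+C'D$, and the claim follows.
\end{proof}

An almost sharp Poincar\'e inequality implies closeness to a Gaussian law; this principle is
due to Courtade, Fathi and Pananjady \cite{CFP} in the Wasserstein setting. We need a version
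with one coupling for all directions. The interpolation in the proof is that of \cite{LNP}.

\begin{lemma}\label{coupling}
Let $Y$ be a centered square integrable random vector, and let $\Gamma$ be positive definite
with $\Var f(Y)\le\E\,\Gamma[\nabla f(Y)]$ for all smooth Lipschitz $f$. Then $Y$ can be coupled
with an $N(0,\Gamma)$-distributed vector $G'$ such that
$\E\langle u,Y-G'\rangle^2\le(\Gamma-\Cov Y)[u]$ for all $u$.
\end{lemma}

\begin{proof}
Let $Z\sim N(0,\Gamma)$ be independent of $Y$. For $0\le t\le\pi/2$ put
$Y_t:=Y\cos t+Z\sin t$ and $b_t(y):=\E(\dot Y_t\mid Y_t=y)$. For $F\in C_c^\infty$ let
$f(y):=\E F(y\cos t+Z\sin t)$. Gaussian integration by parts gives
\[
\E\langle u,\dot Y_t\rangle F(Y_t)
=\sin t\,\bigl(\E\langle\Gamma u,\nabla f(Y)\rangle-\E\langle u,Y\rangle f(Y)\bigr).
\]
The bracket is the polarization of the nonnegative form $\E\,\Gamma[\nabla f]-\Var f$,
evaluated at $f$ and $\langle u,\cdot\rangle$. Its square is thus at most
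$(\Gamma-\Cov Y)[u]\cdot\E\,\Gamma[\nabla f(Y)]$. Moreover,
$\nabla f(y)=\cot t\;\Gamma^{-1}\E\,ZF(y\cos t+Z\sin t)$, so Bessel's inequality gives
$\E\,\Gamma[\nabla f(Y)]\le\cot^2t\;\E F(Y_t)^2$. We conclude that
\begin{equation}\label{velocity}
\E\langle u,b_t(Y_t)\rangle^2\le\cos^2t\;(\Gamma-\Cov Y)[u]\qquad(0<t<\pi/2).
\end{equation}
The laws of the $Y_t$ solve the continuity equation with the square integrable velocity
field $b_t$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, there is a random
absolutely continuous curve $(y_t)$ with $\dot y_t=b_t(y_t)$ for almost all $t$ such that each
$y_t$ has the law of $Y_t$. By \eqref{velocity} and Minkowski's inequality,
$(y_0,y_{\pi/2})$ is the required coupling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(3)]
We apply Lemma \ref{coupling} to $Y=X-\E X$ and $\Gamma=\Sigma+CR/\beta$. By part (2),
$\Gamma-\Cov Y\le2CR/\beta$. On an enlarged probability space, $G'=G+G''$ with
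$G\sim N(0,\Sigma)$ and $G''\sim N(0,CR/\beta)$. Then $\E\langle u,Y-G\rangle^2\le6CR[u]/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(4)]
The claim does not involve $\theta$, so we take $\theta=1/12$. Then
$\omega_e^2\lesssim|e|^{-7/6}$. By \eqref{entries} and Lemma \ref{hermite}(2),
\[
\Sigma[\mathbf 1_i-\mathbf 1_j]\lesssim(\delta_i+\delta_j)^2\ln(1+|e|)\lesssim\omega_e^2z_e^2 .
\]
Part (2) thus gives $\Var x_e\lesssim\omega_e^2z_e^2/\beta$. As $x_e$ is log-concave,
$\E(x_e-\mu_e)^4\lesssim(\Var x_e)^2$. For $\beta|e|\ge2$, the Cauchy--Schwarz inequality and
Propositions \ref{apriori} and \ref{moments} now yield
\[
q_e-1=\E\frac{(x_e-\mu_e)^2}{\mu_ex_e}\lesssim\frac{\Var x_e}{z_e^2}
\lesssim\frac{|e|^{-7/6}}\beta .
\]
For $\beta|e|<2$ the resulting bound holds by Lemma \ref{gamma}. Hence the coefficients in
\eqref{linearized} satisfy $0\le\tau_e\lesssim|e|^{-7/6}/\beta$. By \eqref{linearized},
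\eqref{average} and Lemma \ref{gradient}, we obtain for all $u\in\R^N$ that
\[
|\langle u,\mu-z\rangle|=|\langle v,S(\mu-z)\rangle|=\Bigl|\sum_e\tau_e\varphi_e\Bigr|
\lesssim\frac1\beta\sum_{r\ge1}r^{-7/6}\|\varphi\|_1\lesssim\frac{\|u\|_2}\beta .
\]
Since $\E X=\sqrt\beta\,\mu$, this completes the proof.
\end{proof}

\end{document}
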